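\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Counting real Marx generator designs under a polynomial separation of the harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-stage Marx generator delivers all of its stored energy to the load when its parasitic capacitors solve a multiplicative inverse eigenvalue problem, whose spectrum is given by even harmonics. The design equations have at most $n!$ solutions, and computations for small $n$ have found few real ones. We prove that there is an absolute constant $p_0$ with the following property. If $p\ge p_0$ and $\lambda_j/j^p$ is nondecreasing, then the positive spectrum $\lambda_1<\dots<\lambda_n$ has a real design, for every $n$. If moreover $n\ge p^2$, it has at least
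\[
n!\,\exp\bigl(-Cn(\log p)^7/p\bigr)
\]
well-conditioned real designs, with $C$ absolute. Harmonics of sufficiently fast polynomial growth therefore attain the B\'ezout number up to a factor $(1-\varepsilon)^n$. The proof needs only a weaker separation condition. Under that condition, and for $n\ge1000p^2$, we show that the exponent is optimal up to its logarithmic factor. The constant $p_0$ is not computed, and the lowest harmonics $2,4,\dots,2n$ are not covered.
\end{abstract}

\section{Introduction}

A compact Marx generator can be modelled as an $LC$ ladder with $n$ identical storage stages and $n$ parasitic capacitors that the designer is free to choose \cite{Buc}. Galeani, Henrion, Jacquemard and Zaccarian \cite{GHJZ} reduced this choice to an eigenvalue assignment. One seeks a real diagonal matrix $F$ such that $BF$ has eigenvalues $\alpha_j^2-1$, where $B$ is a fixed tridiagonal matrix and the harmonics $\alpha_j$ are distinct positive even integers.

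For $\alpha_j=2j$ and $n=1,\dots,6$ they found $1,2,2,4,4,12$ real solutions, against a B\'ezout number of $n!$. They left open the finiteness of the solution set and the existence of a real solution. They also asked what bounds can be given on the number of real solutions.

Finiteness follows from a theorem of Friedland \cite{Fri75,Fri77}. If all principal minors of $B$ are nonzero, as they are here, then every spectrum is assigned by at least one and at most $n!$ complex diagonal matrices. See \cite{RW} for extensions over algebraically closed fields.

Much less is known over the reals. The sufficient conditions known to us, which go back to Hadeler and de Oliveira \cite{Had,Oli} and are surveyed in \cite{CG}, treat the off-diagonal part of $B$ as a perturbation. For the Marx matrix they ask, at the very least, that each gap be a fixed multiple of the adjacent eigenvalues. This forces the harmonics to grow exponentially.

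The contributions of this paper are the following.
\begin{itemize}
\item[A)] Relative gaps of order $1/j$, with a large absolute constant, are enough for \emph{every} prescribed spectrum and every $n$. This order cannot be lowered.
\item[B)] Under the same hypothesis the real solutions are abundant. With relative gaps $p/j$ and $n\ge p^2$, they make up a fraction at least $\exp(-Cn(\log p)^7/p)$ of the B\'ezout number.
\item[C)] An exponential loss is unavoidable. For $n\ge1000p^2$, some even harmonics satisfying our separation condition have a real fraction at most $\exp(-n/(50p))$.
\end{itemize}

The strategy is to attach each mode to one capacitor. The idea of prescribing a dense spectrum by keeping close eigenvalues far apart in space is due to Craig \cite{Cra} and P\"oschel \cite{Pos}, who treated discrete Schr\"odinger operators at large coupling by a KAM iteration. The Marx problem has no small coupling constant, and $B$ becomes singular as $n$ grows. The $j$th mode spreads over about $n/j$ stages, and its frequency is not determined by a diagonal entry of $BF$. Modes of all these sizes must be controlled together.

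We do this in a hierarchical (Faber--Schauder) basis \cite{Yse} adapted to the ordering of the capacitors, using weights of the kind introduced for almost diagonal operators in \cite{FJ}. Small denominators are handled by one application of Green's formula inside a continuation argument. The orderings are counted with the lopsided local lemma \cite{ES}. The upper bound comes from averaging the number of real solutions, in the spirit of \cite{EK}.

Section~\ref{sec:design} states the results. Section~\ref{sec:place} counts suitable orderings, Section~\ref{sec:cont} turns each of them into a design, and Section~\ref{sec:proofs} proves the theorems.

\medskip
{\bf Notation}: $\sigma(A)$ is the spectrum of $A$, and $\|A\|_\infty$ is its largest absolute row sum. Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Marx generator design}\label{sec:design}

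\subsection{Problem statement}

Let $B$ be the symmetric tridiagonal $n\times n$ matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,1+1/n)$. With $u(0)=0$,
\begin{equation}\label{eq:energy}
u^TBu=\sum_{x=1}^n\bigl(u(x)-u(x-1)\bigr)^2+\frac{u(n)^2}{n},\qquad \det B=2.
\end{equation}
Let $\Lambda=(\lambda_1,\dots,\lambda_n)$ with $0<\lambda_1<\dots<\lambda_n$, and let $F=\diag(f_1,\dots,f_n)$. The design equations are
\begin{equation}\label{eq:assign}
\sigma(BF)=\{\lambda_1,\dots,\lambda_n\}.
\end{equation}
Every real solution is positive definite. Indeed, $B^{1/2}FB^{1/2}$ is similar to $BF$ and congruent to $F$ (see also \cite[Lemma 1]{GHJZ}).

Suppose that $\lambda_j=\alpha_j^2-1$ with positive even integers $\alpha_j$. By \cite[Theorem 1]{GHJZ}, any real solution gives parasitic capacitors $c_x=c/f_x$, where $c$ is the storage capacitance, for which the whole energy reaches the load in half a fundamental period.

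\begin{problem}
Estimate the number $N(\Lambda)$ of real solutions of \eqref{eq:assign}. In particular, find conditions under which $N(\Lambda)>0$.
\end{problem}

For $F>0$, the matrix $BF$ is similar to the irreducible Jacobi matrix $M=F^{1/2}BF^{1/2}$. Its eigenvalues are therefore simple and depend smoothly on $F$. If $\psi^j$ is a unit eigenvector of $M$ for the $j$th eigenvalue, then
\begin{equation}\label{eq:P}
P_{jx}:=\frac{\partial\log\lambda_j}{\partial\log f_x}=\psi^j(x)^2 .
\end{equation}
Thus $P$ is a stochastic matrix. We call a solution \emph{well conditioned} if $P$ is invertible and $\|P^{-1}\|_\infty\le2$. To first order, a relative change of at most $\delta$ in all eigenvalues then requires a relative change of at most $2\delta$ in the capacitors.

\subsection{Existence and number of real solutions}

\begin{defi}
The spectrum $\Lambda$ is \emph{$p$-separated} if, for all $i<j$,
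\begin{equation}\label{eq:sep}
\log\frac{\lambda_j}{\lambda_i}\ge\min\{t_{ij},t_{ij}^3\},\qquad t_{ij}:=p\,\Bigl|\log\frac ji\Bigr|.
\end{equation}
\end{defi}

This holds whenever $\lambda_j/j^p$ is nondecreasing. It also allows some consecutive relative gaps to be as small as about $(p/j)^3$.

\begin{theorem}\label{th:lower}
There are absolute constants $p_0$ and $C$ such that the following holds for $p\ge p_0$. For every $n\ge1$ and every $p$-separated $\Lambda$, equation \eqref{eq:assign} has a well-conditioned real solution. If $n\ge p^2$, the number of such solutions is at least
\[
n!\,\exp\Bigl(-C\,\frac{n(\log p)^7}{p}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha_1<\alpha_2<\cdots$ be positive even integers such that $\alpha_j/j^a$ is nondecreasing, where $a\ge p_0/2$. For every $n$ there is an exact $n$-stage Marx design with harmonics $\alpha_1,\dots,\alpha_n$. For each $\varepsilon\in(0,1)$, if $a$ is large enough in terms of $\varepsilon$ and $n\ge4a^2$, the number of these designs lies between $(1-\varepsilon)^n\,n!$ and $n!$.
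\end{corollary}

For example, one may take $\alpha_j=2j^a$ with a fixed large integer $a$. The next result shows that the exponential loss in Theorem~\ref{th:lower} is necessary.

\begin{theorem}\label{th:upper}
\begin{itemize}
\item[(i)] Let $q>0$, and let $\Lambda$ be the increasing rearrangement of $U_1^q,\dots,U_n^q$, where the $U_i$ are independent and uniform on $(0,1)$. Then
\[
\mathbb E\,N(\Lambda)\le n!\;2^{-(n-2)/q}.
\]
\item[(ii)] Let $p\ge2$ and $n\ge1000p^2$. There are positive even integers $\alpha_1<\dots<\alpha_n$ such that $\Lambda=(\alpha_j^2-1)_j$ is $p$-separated and
\[
N(\Lambda)\le n!\,\exp\Bigl(-\frac n{50p}\Bigr).
\]
\end{itemize}
\end{theorem}

For $p\ge p_0$ and $n\ge1000p^2$, the two theorems determine the worst case up to a logarithmic factor:
\[
\frac1{50p}\ \le\ \max_{\Lambda\ p\text{-separated}}\ \frac1n\log\frac{n!}{N(\Lambda)}\ \le\ C\,\frac{(\log p)^7}{p}.
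\]

\begin{remark}\label{rem:two}
Relative gaps of order $1/j$ are the weakest possible. For any $F>0$ we have $\lambda_n\ge\max_xM_{xx}\ge\max_xf_x$. The Rayleigh quotient $u^TBu/u^TF^{-1}u$ at $u(x)=x$ gives $\lambda_1\le6n^{-2}\max_xf_x$. Hence $\lambda_n/\lambda_1\ge n^2/6$. So $\lambda_j=j^p$ has no real solution when $p<2$ and $n$ is large, and necessarily $p_0\ge2$.
\end{remark}

\subsection{A hierarchical formulation}

We call the stages $1,\dots,n$ \emph{sites}. A \emph{placement} is a bijection $j\mapsto x_j$ from modes to sites. The intention is that the $j$th eigenvector of $M$ be concentrated at $x_j$.

Given a placement, let $x_j^-<x_j<x_j^+$ be the two neighbours of $x_j$ in the set $\{0,2n\}\cup\{x_i:i<j\}$. A mode $i<j$ is a \emph{parent} of $j$ if $x_i\in\{x_j^-,x_j^+\}$. Put
\[
\frac1{s_j}=\frac1{x_j-x_j^-}+\frac1{x_j^+-x_j},\qquad \gamma_j=\frac{f_{x_j}}{s_j},\qquad \Gamma=\diag(\gamma_1,\dots,\gamma_n).
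\]
We use $\gamma\in(0,\infty)^n$ as coordinates for $F$. Vectors are indexed through the placement, so that $\psi_l=\psi(x_l)$.

\begin{lemma}\label{lem:factor}
With this indexing, $M=(I-G)^T\Gamma(I-G)$. Here $G_{ji}=0$ unless $i$ is a parent of $j$, and in that case
\begin{equation}\label{eq:G}
0\le G_{ji}\le\Bigl(\frac{\gamma_is_i}{\gamma_js_j}\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Set $u(0)=u(2n)=0$. By \eqref{eq:energy}, $u^TBu$ is the Dirichlet integral on $[0,2n]$ of the piecewise linear interpolant of $u$. Build this interpolant from the zero function by inserting the nodes $x_1,x_2,\dots$ in turn. Inserting $x_j$ increases the integral by
\[
s_j^{-1}\bigl(u(x_j)-\theta_ju(x_j^-)-(1-\theta_j)u(x_j^+)\bigr)^2,\qquad \theta_j=\frac{x_j^+-x_j}{x_j^+-x_j^-}.
\]
Sum over $j$ and substitute $u=F^{1/2}\psi$. For a parent $i$, the entry $G_{ji}$ is $(f_{x_i}/f_{x_j})^{1/2}$ times $\theta_j$ or $1-\theta_j$.
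\end{proof}

\section{Choice of the placement}\label{sec:place}

In this section and the next, $p$ exceeds a sufficiently large absolute constant and $\Lambda$ is $p$-separated. We set
\[
H=\lceil10\log p\rceil,\qquad L=H^6,\qquad \ell_j=n/j.
\]
The length $\ell_j$ is the natural spatial scale of mode $j$. Modes are grouped into levels
\[
I_v=\{j:2^v\le\ell_j<2^{v+1}\},\qquad v\ge0.
\]
Exactly $\lfloor n/2^v\rfloor$ modes have level at least $v$.

\subsection{Distributing the levels}

\begin{defi}
A \emph{frame} is a partition of the sites into sets $X_v$, with $|X_v|=|I_v|$, such that the unions $S_v=\bigcup_{u\ge v}X_u$ satisfy the following for every $v\ge0$.
\begin{itemize}
\item[(F1)] Any $H2^v$ consecutive sites contain a point of $S_v$.
\item[(F2)] Any $2^v$ consecutive integers contain at most $H$ points of $S_v$.
\item[(F3)] Distinct points of $S_v\cup\{0\}$ are at distance at least $2^v/p$.
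\end{itemize}
\end{defi}

\begin{lemma}\label{lem:frames}
A frame exists for every $n$. If $n\ge p^2$, the number of frames is at least
\[
\frac{n!}{\prod_v|I_v|!}\,\exp\bigl(-Cn(\log p)^2/p\bigr).
\]
\end{lemma}

\begin{proof}
Label each site by its $2$-adic valuation, and let $X_v$ be the set of sites with label $v$. This is a frame.

Let $m=2^V$ be the power of two in $(p/2,p]$. In each complete block $\{km+1,\dots,km+m\}$, rearrange the labels of the first $m-1$ sites. This leaves $S_v$ unchanged for $v\ge V$. Condition (F3) is automatic for $v<V$.

Take a uniformly random rearrangement of one block, and let $v<V$. Among the first $m-1$ sites, $S_v$ is a uniform subset of size $m2^{-v}-1$, so its density lies in $[2^{-v-1},2^{-v}]$. It misses $H2^v$ given sites with probability at most $e^{-H/2}$. It contains at least $k=\lceil H/2\rceil$ of $2^v$ given sites with probability at most $1/k!$. Both bounds are at most $p^{-5}$.

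By a union bound, for at least half of the rearrangements neither event occurs for any $v<V$ and any run of consecutive sites among the first $m-1$. Choose such a rearrangement in each complete block. The last site of each complete block lies in $S_V$, so (F1) holds. A run of $2^v$ integers meets at most two blocks and contains at most $2(k-1)+1\le H$ points of $S_v$, so (F2) holds.

With $a_v=m2^{-v-1}$, the number of rearrangements of a block is
\[
\prod_{v<V}\binom{2a_v-1}{a_v}\ge\prod_{v<V}\frac{4^{a_v}}{4a_v}\ge4^{m-1}(2m)^{-V}.
\]
There are $\lfloor n/m\rfloor$ complete blocks. We thus obtain at least $4^{n-p}\exp(-Cn(\log p)^2/p)$ frames. On the other hand,
\[
\frac{n!}{\prod_v|I_v|!}=\prod_v\binom{|S_v|}{|X_v|}\le2^{\sum_v|S_v|}\le4^n .
\]
The claim follows because $p\le n/p$.
\end{proof}

\subsection{Avoiding resonances}

For a placement, define the ratio of scales and the normalized distance of two modes by
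\[
r_{ij}=\max\Bigl\{\frac ij,\frac ji\Bigr\},\qquad h_{ij}=1+\frac{|x_i-x_j|}{\max\{\ell_i,\ell_j\}}.
\]
We will use repeatedly the following consequence of \eqref{eq:sep}:
\begin{equation}\label{eq:growth}
|\log(\lambda_i/\lambda_j)|\ge t_{ij}-1=p\log r_{ij}-1 .
\end{equation}

\begin{defi}
A placement is \emph{admissible} if the images of the levels $I_v$ form a frame and
\begin{equation}\label{eq:adm}
|\log(\lambda_i/\lambda_j)|\ge L\,h_{ij}^{-4}\qquad\text{for all }i\ne j.
\end{equation}
\end{defi}

We need the lopsided local lemma \cite{ES} in the following form (see \cite[\S5.1]{AS}). Consider finitely many events, forming the vertices of a graph. Suppose that the probability of an event does not increase when we condition on the failure of any family of its non-neighbours. Suppose also that there are $\xi_A\in[0,1)$ with $\Pr(A)\le\xi_A\prod_{A'\sim A}(1-\xi_{A'})$ for all $A$. Then all the events fail with probability at least $\prod_A(1-\xi_A)$.

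\begin{proposition}\label{prop:count}
An admissible placement exists for every $n$. If $n\ge p^2$, there are at least $n!\exp(-Cn(\log p)^7/p)$ of them.
\end{proposition}

\begin{proof}
Fix a frame, and choose the bijections $I_v\to X_v$ uniformly and independently. We first show that, conditionally on $x_j=y$, the expected number of modes $i$ violating \eqref{eq:adm} is at most
\begin{equation}\label{eq:beta}
\beta:=CHL/p .
\end{equation}

By \eqref{eq:growth}, a violation requires $t_{ij}<L+1$. Then $r_{ij}\le2$, and with $d=|i-j|$ we have $t_{ij}\ge pd/(2j)$. Hence
\[
1\le d<d_0:=2(L+1)j/p,
\]
and in particular $j\ge8$. Moreover, $\min\{t_{ij},t_{ij}^3\}\ge t_{ij}^3/(L+1)^2$. A violation therefore requires
\[
h_{ij}\le\bigl((L+1)/t_{ij}\bigr)^{3/4}\le(d_0/d)^{3/4}.
\]
Let $i\in I_u$. Since $\max\{\ell_i,\ell_j\}<2^{u+2}$, condition (F2) shows that at most $CH(d_0/d)^{3/4}$ values of $x_i$ satisfy this inequality. Given $x_j=y$, the site $x_i$ is uniform on $X_u\setminus\{y\}$. This set has at least $j/8$ elements, because $|I_u|\ge i/2\ge j/4$. Summing over $d<d_0$ gives the bound $CHd_0/j$, which proves \eqref{eq:beta}.

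The bad events are the events $A=\{x_i=y,\ x_j=y'\}$ of positive probability on which the pair $i,j$ violates \eqref{eq:adm}. Two of them are adjacent if they involve a common mode or a common site. By \eqref{eq:beta}, the bad events involving any one mode have total probability at most $\beta$. The same holds for any one site, by conditioning on the mode placed there.

To check the conditioning hypothesis, let $(z,z')$ be any possible value of $(x_i,x_j)$. Choose a permutation $\tau$ of the sites that preserves every $X_v$, sends $(y,y')$ to $(z,z')$, and fixes all sites outside $\{y,y',z,z'\}$. Composition with $\tau$ maps $A$ injectively into $\{x_i=z,\ x_j=z'\}$. Every mode that it moves is $i$ or $j$, or is sent to $y$ or $y'$. It therefore creates no bad event that is not adjacent to $A$. Consequently, given the failure of any family of non-neighbours of $A$, the value $(y,y')$ is a least likely value of $(x_i,x_j)$. Its conditional probability is thus at most $\Pr(A)$.

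Take $\xi_A=2\Pr(A)$. For large $p$ we have $\beta\le1/16$, and so $\prod_{A'\sim A}(1-\xi_{A'})\ge1-8\beta\ge1/2$. Also $\sum_A\Pr(A)\le n\beta/2$. The local lemma shows that the placement is admissible with probability at least $e^{-2\beta n}$. Since $\beta\le C(\log p)^7/p$, Lemma~\ref{lem:frames} completes the proof.
\end{proof}

\section{From a placement to a design}\label{sec:cont}

Fix an admissible placement, and put
\[
w_{jl}=r_{jl}^{-8}h_{jl}^{-4},\qquad \|y\|_j=\max_l\frac{|y_l|}{w_{jl}}.
\]
Note that $w_{jj}=1$ and that
\begin{equation}\label{eq:rh}
r_{jl}h_{jl}=\frac{\max\{\ell_j,\ell_l\}+|x_j-x_l|}{\min\{\ell_j,\ell_l\}}\ge\frac{\max\{\ell_j,\ell_l\}+|x_j-x_l|}{\ell_j}.
\end{equation}

\subsection{Weighted estimates}

\begin{lemma}\label{lem:weights}
\begin{itemize}
\item[(a)] For all $j,m,l$ we have $w_{jm}w_{ml}\le w_{jl}$ and $\sum_lw_{jl}\le CH$.
\item[(b)] We have $\ell_j/(4p)\le s_j\le2H\ell_j$. If $i$ is a parent of $j$, then $|x_i-x_j|\le2H\ell_j$.
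\item[(c)] If $\gamma_l/\lambda_l\in[1/2,2]$ for all $l$, then $G$ and $G^T$ have operator norm at most $1/p$ for each norm $\|\cdot\|_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\theta=\max\{1,\ell_m/\max\{\ell_j,\ell_l\}\}$. The triangle inequality gives $h_{jl}\le\theta h_{jm}h_{ml}$, and one checks that $\theta^2r_{jl}\le r_{jm}r_{ml}$. These two bounds give the first claim.

For the second, let $j\in I_v$ and $l\in I_u$. Then $r_{jl}\ge2^{|u-v|-1}$ and $\max\{\ell_j,\ell_l\}<2^{\max\{u,v\}+1}$. By (F2), a run of $2^{\max\{u,v\}+1}$ integers contains at most $2H2^{|u-v|}$ points of $X_u$. Hence $\sum_{l\in I_u}h_{jl}^{-4}\le CH2^{|u-v|}$, and we may sum over $u$.

(b) Let $j\in I_v$. Every point of $S_{v+1}$ carries a mode smaller than $j$. By (F1), $x_j-x_j^-\le H2^{v+1}\le2H\ell_j$. The same bound holds for $x_j^+-x_j$ unless $x_j^+=2n$. This gives the two upper bounds.

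All modes up to $j$ lie in $S_v$, and $2n-x_j\ge n\ge2^v$. By (F3), both distances $|x_j^\pm-x_j|$ are at least $2^v/p$. So $s_j\ge2^v/(2p)\ge\ell_j/(4p)$.

(c) Let $i$ be a parent of $j$. By (b), $h_{ij}\le3H$, so \eqref{eq:adm} gives $\log(\lambda_j/\lambda_i)\ge H^2/81$. Average this bound with \eqref{eq:growth}, and use \eqref{eq:G} and (b):
\[
G_{ji}^2\le32pH\,r_{ij}\,\frac{\lambda_i}{\lambda_j}\le CpH\,e^{-H^2/162}\,r_{ij}^{1-p/2}.
\]
Since $H\ge10\log p$, it follows that $G_{ji}\le p^{-2}w_{ij}^2$ for large $p$. By (a),
\[
\sum_m(G_{lm}+G_{ml})w_{jm}\le p^{-2}\sum_mw_{lm}^2w_{jm}\le CHp^{-2}w_{jl}\le w_{jl}/p .\qedhere
\]
\end{proof}

\subsection{An a priori estimate}

Call a real solution of \eqref{eq:assign} \emph{localized} if, for all $j$ and all $l\ne j$,
\begin{equation}\label{eq:loc}
\frac12\le\frac{\gamma_j}{\lambda_j}\le2,\qquad |\psi^j_l|\le p^{-1/2}w_{jl}.
\end{equation}
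The next lemma is the main step. It shows that these inequalities improve themselves.

\begin{lemma}\label{lem:boot}
A localized solution satisfies all the inequalities in \eqref{eq:loc} strictly. It is well conditioned, and $(\psi^j_j)^2\ge0.99$ for all $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:loc} and Lemma~\ref{lem:weights}(a), $\sum_{l\ne j}(\psi_l^j)^2\le CH/p\le0.01$. With its columns ordered by the placement, the matrix \eqref{eq:P} therefore satisfies $\|P-I\|_\infty\le1/2$. This proves the last two assertions.

We have $\|\psi^j\|_j\le1$. Define $z^j=(I-G^T)^{-1}\psi^j$, so that $\|z^j\|_j\le2$ by Lemma~\ref{lem:weights}(c). By Lemma~\ref{lem:factor}, the eigenvalue equation reads
\begin{equation}\label{eq:system}
\Gamma(I-G)\psi^j=\lambda_jz^j,\qquad (I-G)^Tz^j=\psi^j .
\end{equation}
Its $l$th component gives
\begin{equation}\label{eq:component}
(\gamma_l-\lambda_j)\psi_l^j=\gamma_l(G\psi^j)_l+\lambda_j(G^Tz^j)_l ,
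\end{equation}
and hence
\[
|\gamma_l-\lambda_j|\,|\psi_l^j|\le(\gamma_l+2\lambda_j)\,w_{jl}/p .
\]
For $l=j$ this yields $|\gamma_j/\lambda_j-1|\le5/p$. If $\lambda_l/\lambda_j\notin[1/4,4]$, then $\gamma_l/\lambda_j\notin[1/2,2]$, and we obtain $|\psi_l^j|\le5w_{jl}/p$. Both bounds improve on \eqref{eq:loc}.

\smallskip
\emph{Resonant pairs.} It remains to bound $\psi_i^j$ when $i\ne j$ and $\lambda_i/\lambda_j\in[1/4,4]$. Write $h=h_{ij}$. By \eqref{eq:growth} we have $r_{ij}\le2$, and by \eqref{eq:adm},
\begin{equation}\label{eq:denominator}
|\lambda_i-\lambda_j|\ge\tfrac14\lambda_jh^{-4}.
\end{equation}
Let $\bar x=(x_i+x_j)/2$ and $D=|x_i-x_j|$. Let $\chi$ be the coordinate projection onto the modes placed strictly on the same side of $\bar x$ as $x_i$.

The number $\langle\Gamma(I-G)\psi^j,\chi(I-G)\psi^i\rangle$ is symmetric in $\psi^i$ and $\psi^j$. Put $K=\chi G-G\chi$, so that $\chi(I-G)=(I-G)\chi-K$. Evaluating that number in both ways with \eqref{eq:system} gives Green's formula
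\begin{equation}\label{eq:green}
(\lambda_j-\lambda_i)\langle\psi^j,\chi\psi^i\rangle=\lambda_j\langle z^j,K\psi^i\rangle-\lambda_i\langle z^i,K\psi^j\rangle .
\end{equation}

We have $|K_{ml}|\le G_{ml}$, and $K_{ml}=0$ unless $m$ and its parent $l$ are separated by the cut. By Lemma~\ref{lem:weights}(b), the nonzero rows of $K$ are thus indexed by a subset of
\[
Z=\{m:|x_m-\bar x|\le2H\ell_m\}.
\]
By (F2), $Z$ contains at most $CH^2$ modes of each level. For $m\in Z$ and $a\in\{i,j\}$ we have $D\le2|x_a-x_m|+4H\ell_m$. Then \eqref{eq:rh} gives
\[
h\le\frac{\ell_a+D}{\ell_a}\le5H\,r_{am}h_{am},\qquad\text{so that}\qquad w_{am}\le(5H/h)^4\,r_{am}^{-4}.
\]
By Lemma~\ref{lem:weights}(c), each inner product on the right of \eqref{eq:green} is bounded in absolute value by
\[
\frac2p\sum_{m\in Z}w_{jm}w_{im}\le\frac{CH^{10}}{p}\,h^{-8}.
\]
Both eigenvectors decay towards the cut, which is why the exponent of $h$ has doubled. This pays for the small denominator \eqref{eq:denominator}, and we get
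\begin{equation}\label{eq:half}
|\langle\psi^j,\chi\psi^i\rangle|\le CH^{10}p^{-1}h^{-4}.
\end{equation}

The mode $j$ is not retained by $\chi$. Every mode $l$ that is retained satisfies $|x_l-x_j|\ge D/2$. For such $l$, \eqref{eq:rh} gives $r_{jl}h_{jl}\ge h/2$, and so $w_{jl}\le16h^{-4}$. Therefore
\[
|\langle\psi^j,\chi\psi^i\rangle-\psi_i^j\psi_i^i|\le16p^{-1}h^{-4}\sum_lw_{il}\le CHp^{-1}h^{-4}.
\]
Combine this with \eqref{eq:half}, with $|\psi_i^i|\ge1/2$, and with $h^{-4}\le2^8w_{ij}$. We find
\[
|\psi_i^j|\le CH^{10}p^{-1}w_{ij}<p^{-1/2}w_{ij}
\]
for large $p$.
\end{proof}

\subsection{Continuation}

\begin{proposition}\label{prop:exist}
Every admissible placement has a localized solution. Different admissible placements give different solutions.
\end{proposition}

\begin{proof}
For $t\ge1$, let $\Lambda^t=(\lambda_1^t,\dots,\lambda_n^t)$. Passing from $\Lambda$ to $\Lambda^t$ multiplies all logarithmic gaps by $t$. So $\Lambda^t$ is $p$-separated and the placement remains admissible for it. The weights $w_{jl}$ do not depend on $t$. Let $T$ be the set of $t\ge1$ for which $\Lambda^t$ has a localized solution.

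\emph{The set $T$ contains all large $t$.} Keep $n$ fixed, and let $\gamma$ range over the box $Q_t=\prod_j[\lambda_j^t/2,2\lambda_j^t]$. A parent has a smaller index than its child, so \eqref{eq:G} shows that $G\to0$ uniformly on $Q_t$ as $t\to\infty$. For large $t$ the $\gamma_j$ are increasing in $j$. By the min--max principle, the ordered eigenvalues $\mu_j(\gamma)$ of $M$ then satisfy
\[
(1-\|G\|_2)^2\gamma_j\le\mu_j(\gamma)\le(1+\|G\|_2)^2\gamma_j .
\]
The continuous map $\gamma\mapsto(\lambda_j^t\gamma_j/\mu_j(\gamma))_j$ therefore sends $Q_t$ into itself. By Brouwer's theorem it has a fixed point, which is a solution for $\Lambda^t$.

For $l\ne j$, the ratio $\gamma_l/\lambda_j^t$ tends to $0$ or $\infty$. Identity \eqref{eq:component}, which holds for every positive solution, then shows that $\psi_l^j\to0$. So this solution is localized for large $t$.

\emph{The set $T$ is closed.} The boxes $Q_t$ are compact and vary continuously. The squared entries of the eigenvectors are continuous, since the eigenvalues are simple. Finally, the conditions \eqref{eq:loc} are closed.

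\emph{The set $T$ is open in $[1,\infty)$.} By Lemma~\ref{lem:boot}, at a localized solution the Jacobian $P$ is invertible and the inequalities \eqref{eq:loc} are strict. The inverse function theorem applies.

Hence $T=[1,\infty)$, and in particular $1\in T$. By Lemma~\ref{lem:boot}, $x_j$ is the only site at which $\psi^j(x)^2>1/2$. A localized solution therefore determines its placement.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor}}

Choose $p_0$ so large that the estimates of Sections~\ref{sec:place} and~\ref{sec:cont} hold for all $p\ge p_0$. None of the requirements on $p$ depends on $n$ or $\Lambda$. Proposition~\ref{prop:count} provides the stated number of admissible placements. By Proposition~\ref{prop:exist} and Lemma~\ref{lem:boot}, these give distinct well-conditioned real solutions. This proves the theorem.

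Under the hypothesis of the corollary, for $i<j$ we have
\[
\frac{\alpha_j^2-1}{\alpha_i^2-1}\ge\frac{\alpha_j^2}{\alpha_i^2}\ge\Bigl(\frac ji\Bigr)^{2a}.
\]
So the spectrum is $2a$-separated. Apply the theorem with $p=2a$, and note that $(\log p)^7/p\to0$. The upper bound $n!$ is Friedland's. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

(i) In the coordinates $\log\lambda_j$, the density of $\Lambda$ is $n!\,q^{-n}(\prod_j\lambda_j)^{1/q}$ on the set $\lambda_1<\dots<\lambda_n\le1$. Apply the area formula to the smooth map $\Phi:\log f\mapsto\log\lambda$. Since $\prod_j\lambda_j=2\prod_xf_x$, we obtain
\[
\mathbb E\,N(\Lambda)=n!\,2^{1/q}\int_{\{\lambda_n(f)\le1\}}|\det P|\,\prod_{x=1}^n\frac{f_x^{1/q}}q\,d\log f_x .
\]
The matrix $P$ is stochastic, so $|\det P|\le1$. Also $\lambda_n\ge M_{xx}=B_{xx}f_x$. On the domain of integration we therefore have $f_x\le1/2$ for $x<n$, and $f_n\le1$. The integral is at most $2^{-(n-1)/q}$, which proves (i).

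\smallskip
(ii) Take $q=24p$ in (i). We first show that the random spectrum is $p$-separated with probability at least $e^{-8p}$.

By the standard representation of uniform order statistics \cite{Ren}, $\log(\lambda_{l+1}/\lambda_l)=qE_l/l$, where the $E_l$ are independent exponential variables of mean one. It suffices to check \eqref{eq:sep} for $i<j\le4i$. Indeed, a larger ratio $j/i$ splits into ratios in $[2,4]$. For each of these the right side of \eqref{eq:sep} is $p$ times the logarithm of the ratio, and the inequalities add.

For $i<j\le4i$, put $m=j-i$ and $\tau=pm/i\ge t_{ij}$. Then
\[
\log\frac{\lambda_j}{\lambda_i}\ge\frac{6p}i\,(E_i+\dots+E_{j-1}).
\]
So \eqref{eq:sep} holds on the event
\[
E_i+\dots+E_{j-1}\ge m\theta,\qquad \theta=\tfrac16\min\{1,\tau^2\}.
\]
This event fails with probability at most
\[
\frac{(m\theta)^m}{m!}\le(e\theta)^m\le2^{-m}\min\{1,(pm/i)^2\}.
\]
Each failure probability is at most $1/2$, and their sum over $i$ and $m$ is at most $\sum_m2^{-m}\cdot2pm=4p$. The events are increasing in the independent variables $E_l$. By Harris's inequality \cite{Har}, the probability of their intersection is at least the product of their probabilities, hence at least $e^{-8p}$.

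Conditionally on $p$-separation, part (i) now gives
\[
\mathbb E\,N(\Lambda)\le n!\,e^{8p}\,2^{-(n-2)/(24p)}<n!\,e^{-n/(50p)},
\]
where we used $n\ge1000p^2$. So the $p$-separated spectra with $N(\Lambda)\le n!\,e^{-n/(50p)}$ form a set of positive measure. By Sard's theorem, we can choose in this set a spectrum $\Lambda$ such that $\log\Lambda$ is a regular value of $\Phi$ and all the inequalities \eqref{eq:sep} are strict.

The map $\Phi$ is proper onto the open set of increasing spectra, because $f_x\le\lambda_n$ and $2\prod_xf_x=\prod_j\lambda_j$. Hence $N$ is constant near $\Lambda$, and all nearby spectra are $p$-separated. Both $N$ and $p$-separation are invariant under multiplication of the spectrum by a positive number.

Finally, put $\alpha_j=2\lceil R\sqrt{\lambda_j}\rceil$. Then $(\alpha_j^2-1)/(4R^2)\to\lambda_j$ as $R\to\infty$. For large $R$, these even harmonics have the required properties. \qed

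\section{Conclusion and perspectives}

A polynomial separation of the harmonics, with a sufficiently large exponent, guarantees an exact Marx design for any number of stages. The number of designs is then close to the B\'ezout number on the exponential scale. The scarcity of real solutions seen in small computations is therefore not a property of the Marx equations for all spectra of polynomial growth. It depends on how closely the harmonics are packed.

The results have three limitations. First, our $p_0$ is very large, while Remark~\ref{rem:two} only shows $p_0\ge2$. In particular, Theorem~\ref{th:lower} says nothing about $\alpha_j=2j$. It is natural to ask whether $\lambda_j=j^p$ is assignable for every $p>2$ and all large $n$. Second, a factor $(\log p)^7$ separates our two bounds, and we expect the upper bound to give the true order. Third, Theorem~\ref{th:upper} holds on average and for suitably chosen harmonics. We do not know whether the real solutions form an exponentially small fraction of $n!$ for every spectrum of polynomial width.

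\end{document}
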